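\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{booktabs}
\usepackage{paralist}

\newcommand{\calR}{\mathcal{R}}
\newcommand{\calA}{\mathcal{A}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{No Support Monotone Rule for Cumulative Votes\\ Approximates the Core Within a Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In participatory budgeting with cumulative votes, each voter divides a coin among the projects. A rule is support monotone if a funded project stays funded when a voter moves more of her coin to it. Skowron, Slinko, Szufa, and Talmon asked whether a proportional rule can have this property. We show that it cannot if ballots are read as additive utilities and proportionality means any constant approximation of the core. For every support monotone rule, deterministic or randomized, and all $n>k$, there is an election with $n$ voters, unit costs, and budget $k$ in which, with high probability, $n-k$ voters prefer a single unfunded project to the entire outcome, by any prescribed factor. This is tight: it is the guarantee of letting $k$ dictators choose. The impossibility persists up to any fixed number of the blocking group's own projects; it does not cover slack of an arbitrary project, or axioms for cohesive groups. If each voter has $K$ indivisible coins and a blocking group must double its utilities, the best approximation factor lies between $\Omega((\log K)^{1/19})$ and $O(\log K)$. Finally, the bound $n-k$ also holds for every deterministic committee rule on rankings that satisfies later-no-harm and later-no-help.
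\end{abstract}

\section{Introduction}

In participatory budgeting (PB), the residents of a city vote on which projects to fund from a common budget. With cumulative votes, a resident divides a virtual coin among the projects, and so reports both which projects she likes and how much she likes them. Skowron, Slinko, Szufa, and Talmon~\cite{ssst} designed rules for such ballots, modeled on the Single Transferable Vote (STV), and examined them with respect to monotonicity and proportionality.

The monotonicity axiom most closely tied to the ballot format is \emph{support monotonicity}: a voter cannot defeat a project by giving it more of her coin. All six rules analyzed in~\cite{ssst} violate it. The authors asked whether this is avoidable for a proportional rule, or whether there is an impossibility theorem behind it.

They presented their proportionality axioms as weakenings of the \emph{core}, which requires that no group of voters can do better by spending its share of the budget on its own. The core may be empty, but it can always be approximated. If a group may spend only a suitable constant fraction of its share, then there is an outcome on which no group can improve~\cite{jmw,songnguyen}. Thus, it is natural to ask how well a support monotone rule can approximate the core.

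A trivial guarantee is available. Suppose that there are $n$ voters, that all projects cost one, and that the budget is $k$. Let each of $k$ fixed voters choose her favorite project. This rule is support monotone, and at most $n-k$ voters prefer any single project to its outcome. Our main result (Theorem~\ref{thm:main}) is that \emph{no support monotone rule does better}. We make no further assumption on the rule: it may be randomized, treat voters or projects unequally, leave money unspent, and take any amount of time. In particular, no constant approximation of the core is possible, even if the blocking voters must gain a large factor and must discount a fixed number of the projects they propose.

We obtain two further results:
\begin{inparaenum}[(1)]
\item If each voter has $K$ indivisible coins, and blocking voters must gain a fixed factor $\alpha>1$, then the best approximation is polylogarithmic in $K$. It is $\Omega((\log K)^{1/19})$ (Theorem~\ref{thm:coins}), and a variant of Nash welfare achieves $O(\log K)$.
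\item For ranked ballots, the bound $n-k$ holds for every deterministic rule under which a voter's later preferences neither harm nor help her earlier ones (Theorem~\ref{thm:ranked}). STV is such a rule.
\end{inparaenum}

The proofs hide a popular project among many decoys. The voters can move support to this project in a way that makes it indistinguishable from the decoys. After this move it is rarely funded, so by monotonicity it was rarely funded before. Each decoy is attractive to a smaller part of the electorate, and we hide the decoys in the same way, until only projects attractive to very few voters remain fundable.

The construction uses the fact that the core compares each voter's utilities only with her own. Different voters give very different, and often tiny, amounts to the project on which they agree. For this reason our lower bounds do not apply to axioms for cohesive groups, such as extended justified representation, or to the Strong-PR axiom of~\cite{ssst}, which ignores the amounts. Nor do they apply when each voter must discount her favorite project overall. Section~\ref{sec:rules} gives monotone rules with nontrivial guarantees for cohesive groups and for this last relaxation.

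\section{Related Work}

Monotonicity axioms for PB were introduced by Talmon and Faliszewski~\cite{tf} for approval ballots and by Skowron et al.~\cite{ssst} for cumulative ballots. See~\cite{sff} for approval-based committee elections and~\cite{survey} for a survey. Much of this literature checks the axioms for particular rules.

The core was brought to PB by Fain et al.~\cite{fgm,fms}. Jiang, Munagala, and Wang~\cite{jmw} proved that it is nonempty once the share of each group is divided by $32$, and Song and Nguyen~\cite{songnguyen} lowered this constant to $6.24$. Other relaxations require the blocking voters to gain more than the value of one project. They come in two forms. The project may be one of those that the group proposes~\cite{pps,skowronrobust}, or it may be arbitrary~\cite{msww}. For the second, weaker form, Skowron~\cite{skowroncore} recently proved existence without any multiplicative loss, building on the theorem of Becker, Greger, and Peters~\cite{bgp} for approval-based committees. Our results show that the guarantees of~\cite{jmw,songnguyen}, and every constant approximation of the first form, are incompatible with support monotonicity.

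The closest impossibility results that we know are the following. Young~\cite{young} showed that in games with transferable utility no selection from the exact core is coalitionally monotonic. Peters and Skowron~\cite{ps} showed that welfarist committee rules cannot satisfy the core, and Peters, Pierczy\'nski, and Skowron~\cite{pps} showed that PB rules which see only utilities and feasible sets cannot be proportional. In spirit, our main theorem resembles Sen's extension of Arrow's theorem to cardinal utilities that are not comparable between voters~\cite{sen}. We assume neither welfarism nor any form of independence or scale invariance.

For ranked ballots, Woodall~\cite{woodall} showed that later-no-harm and later-no-help conflict with the Condorcet principle when there is one seat. The analogues of this principle for committees are Condorcet winning sets~\cite{els}, for which six seats always suffice~\cite{six}, and local stability~\cite{localstab}. STV is known to fail exact core stability even on one-dimensional profiles~\cite{restricted}. Our theorem covers every number of seats and every deterministic rule with Woodall's two properties.

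Two of our techniques have precedents in other areas. A recursive distribution built from hidden random digits was used by Bun et al.~\cite{bnsv} for lower bounds in differential privacy. The use of Ramsey's theorem to make an algorithm depend only on the order of its inputs goes back to Yao~\cite{yao}.

\section{Formal Model}

We use the model of~\cite{ssst}. A \emph{budgeting scenario} $E=(P,V,c,L)$ consists of a set $P$ of $m$ projects, a set $V=\{1,\dots,n\}$ of voters with their ballots, a positive integer cost $c(p)$ for each project, and a positive integer budget limit $L$. The ballot of voter $i$ is a function $v_i\colon P\to[0,1]$ whose values sum to one. For $S\subseteq P$ we write $v_i(S)=\sum_{p\in S}v_i(p)$ and $c(S)=\sum_{p\in S}c(p)$, and we regard $v_i(S)$ as the utility of voter $i$ for $S$. A \emph{$K$-coin ballot} is one whose values are multiples of $1/K$; the voter then gives $Kv_i(p)$ coins to $p$. A scenario has \emph{unit costs} if all projects cost one, in which case we write $k$ for $L$.

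An \emph{aggregation method}, or \emph{rule}, $\calR$ returns for each scenario $E$ a possibly random bundle $\calR(E)\subseteq P$ of cost at most $L$.

\begin{definition}[Support monotonicity]
A voter \emph{moves support to} $p$ if she replaces her ballot $v$ with a ballot $v'$ such that $v'(p)>v(p)$ and $v'(q)\le v(q)$ for all $q\neq p$. A rule is \emph{support monotone} if such a move never decreases the probability that $p$ is funded.
\end{definition}

For deterministic rules this is the axiom of~\cite{ssst}. For a rule defined only on $K$-coin ballots, we require it only for moves between such ballots.

\begin{definition}[Approximate core]
Let $\alpha,\beta\ge1$ and let $d\ge0$ be an integer. A nonempty group $V'\subseteq V$ \emph{blocks} a bundle $W$ with $T\subseteq P$ if $\beta\, c(T)\le |V'|L/n$ and
\[
v_i(T)>\alpha\, v_i(W\cup X)\quad\text{for all } i\in V' \text{ and all } X\subseteq T \text{ with } |X|\le d .
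\]
A rule satisfies the \emph{$(\alpha,\beta)$-core up to $d$ own projects} if its outcome is never blocked. For $d=0$ we speak of the \emph{$(\alpha,\beta)$-core}.
\end{definition}

The core is the case $\alpha=\beta=1$ and $d=0$. Increasing any of the three parameters weakens the requirement. By~\cite{songnguyen}, some rule satisfies the $(1,6.24)$-core.

\section{Optimization Rules}\label{sec:rules}

We first describe what monotone rules can achieve. An \emph{optimization step} selects, from a fixed family of bundles, a bundle $S$ that maximizes a score $F_S(v_1(S),\dots,v_n(S))$, where each $F_S$ is nondecreasing in every argument. Ties are broken by a fixed order. The family, the functions $F_S$, and the order may depend on $P$, $n$, $c$, and $L$, but not on the ballots.

\begin{lemma}\label{lem:opt}
A rule that returns the union of the bundles selected by a fixed collection of optimization steps is support monotone.
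\end{lemma}
\begin{proof}
Suppose that a step selects $S\ni p$, and a voter moves support to $p$. Her utility for a bundle without $p$ does not increase. Since her ballot sums to one, her utility for $S$ does not decrease. Hence $S$ still beats every bundle without $p$, and the step again selects a bundle containing $p$.
\end{proof}

We consider three rules of this form. The second is a variant of smoothed Nash welfare~\cite{fms}, and its analysis is the standard one.

\begin{description}
\item[Dictators.] Each voter $i$ selects her best bundle of cost at most $2iL/(n(n+1))$. We fund the union.

\item[Logarithmic Welfare.] Given $\alpha>1$ and $\delta\in(0,1]$, let $\varphi(z)=0$ for $z<\delta$, and $\varphi(z)=1+\log_\alpha(z/\delta)$ for $z\ge\delta$. We fund the bundle that maximizes $\sum_i\varphi(v_i(S))-\varphi(1)\,n\,c(S)/L$ over all $S\subseteq P$.

\item[Quantiles.] For $0\le h\le\lceil\log_2 n\rceil$, let $g_h=\lceil n/2^h\rceil$ and $\ell_h=L/(4^h(h+1)(h+2))$. For $1\le j\le n/g_h$, let $W_{h,j}$ maximize the $(jg_h)$-th largest utility among the bundles of cost at most $j\ell_h$. We fund the union of all the bundles $W_{h,j}$.
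\end{description}

\begin{proposition}\label{prop:upper}
The three rules respect the budget and are support monotone. Moreover:
\begin{enumerate}
\item Dictators satisfies the $(1,(n+1)/2)$-core.
\item On $K$-coin ballots, Logarithmic Welfare with $\delta=1/K$ satisfies the $(\alpha,2+\log_\alpha K)$-core.
\item Let $W$ be the outcome of Quantiles. If $|V'|\ge g_h$ and $c(T)\le\ell_h$, then $\max_{i\in V'}v_i(W)\ge\min_{i\in V'}v_i(T)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Monotonicity follows from Lemma~\ref{lem:opt}.

\textbf{Dictators}: The individual budgets sum to $L$. Every group $V'$ contains a voter $i\ge|V'|$. She can afford any $T$ with $\frac{n+1}{2}c(T)\le|V'|L/n$, so she does not prefer $T$ to the outcome.

\textbf{Logarithmic Welfare}: A bundle of cost above $L$ has a negative score, and the empty bundle has score zero. Let $W$ be the outcome. Suppose that $v_i(T)\ge\delta$ and $v_i(T)>\alpha v_i(W)$ for all $i\in V'$. Passing from $W$ to $W\cup T$ raises $\varphi$ by at least one for each of these voters. Since $W$ is optimal,
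\begin{equation}\label{eq:nash}
|V'|L/n\le\varphi(1)\,c(T).
\end{equation}
On $K$-coin ballots, every member of a blocking group has $v_i(T)\ge1/K$, and $\varphi(1)=1+\log_\alpha K$. This proves the claim.

\textbf{Quantiles}: Fix $h$ and let $J=\lfloor n/g_h\rfloor\le2^h$. The bundles $W_{h,j}$ cost at most $J^2\ell_h\le L/((h+1)(h+2))$ in total, and these bounds sum over $h$ to at most $L$. Let $z=\min_{i\in V'}v_i(T)$, and suppose that $v_i(W)<z$ for all $i\in V'$. Put $W_{h,0}=\emptyset$. If $W_{h,j}$ gives utility at least $z$ to $jg_h$ voters, then these voters lie outside $V'$. So $W_{h,j}\cup T$ gives utility at least $z$ to $(j+1)g_h$ voters, and if $j<J$ then so does $W_{h,j+1}$. By induction we find $(J+1)g_h>n$ voters, a contradiction.
\end{proof}

Part~3 is an approximate form of full justified representation~\cite{pps}. A cohesive group that forms a fraction $s$ of the voters controls a fraction of about $s^2$ of the budget, up to logarithmic factors.

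\begin{remark}\label{rem:arbitrary}
Suppose that blocking voters need $v_i(T)>\alpha v_i(W)+\max_{p\in P}v_i(p)$, that is, they discount an arbitrary project. Then $v_i(T)\ge1/m$. By~\eqref{eq:nash}, Logarithmic Welfare with $\delta=1/m$ achieves $\beta=2+\log_\alpha m$ for this weaker notion, on all cumulative ballots.
\end{remark}

\section{Scenarios with Hidden Targets}\label{sec:construction}

In this section we construct a random scenario on which every support monotone rule does badly. We give a general scheme, and choose its parameters in Section~\ref{sec:results}. The following informal example shows one step of it.

\begin{example}
There are two voters, one \emph{target} project, and many \emph{decoys}. Each decoy receives a random digit $y\in\{0,\dots,D-1\}$. Its support from the first voter grows steeply with $y$, and its support from the second voter grows steeply with $D-1-y$. The target receives a secret digit $x$, and somewhat less support than a decoy with that digit would get. Each voter then tops up every project that she values below the target to a common base amount, which is still well below the target.

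The target is easy to recognize: with high probability it is the only project that both voters place above the base. But suppose that the voters withdraw the top-ups and raise the target to the support of a decoy with digit $x$. This moves support to the target, and it turns the target into one more random decoy. So a monotone rule rarely funds the target, in either scenario. \qed
\end{example}

\subsection{The General Construction}

The construction has the following parameters:
\begin{enumerate}
\item A forest in which all leaves have depth $H\ge1$ and each internal node has $b$ ordered children. Roots have depth zero. The $n$ voters are distinct leaves. A voter is \emph{under} a set of nodes if she belongs to it or has an ancestor in it.
\item An integer $D\ge2$ and a distribution $\mu$ on $\{0,\dots,D-1\}^b$. A \emph{labeling} of a set of internal nodes draws a label from $\mu$ for each of them, independently. The $j$-th entry of the label of a node is the \emph{digit} of its $j$-th child.
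\item For $0\le t\le H$, a nonempty family $\calA_t$ of sets of nodes of depth $t$. The only member of $\calA_0$ is the set of all roots.
\item Positive integers $k$, $r$, and $Q$.
\end{enumerate}

\paragraph{Projects.}
All costs are one and the budget is $k$. Each voter has a \emph{private} project, which nobody else supports. The other projects are \emph{public}, and are divided into stages $0,\dots,H$. Let $N_t$ be the number of projects in stages $0,\dots,t$. Stage $0$ consists of $r$ \emph{targets}. For $t\ge1$, stage $t$ contains, for each $A\in\calA_{t-1}$, a cluster $C(t,A)$ of $QN_{t-1}$ \emph{decoys}. Thus
\begin{equation}\label{eq:count}
N_0=r,\qquad N_t=(1+Q|\calA_{t-1}|)\,N_{t-1}.
\end{equation}
The public projects receive their names, from a fixed set of $N_H$ names, by a uniformly random bijection. We refer to projects by their roles in the construction; the rule sees only names and ballots.

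\paragraph{Digits.}
We draw a \emph{secret} labeling $x$ of all internal nodes. For each decoy $q\in C(t,A)$ we draw its own labeling $y^q$ of $A$. The labelings and the names are all independent. For a voter $i$ and $1\le t\le H$, let $x_t(i)$ be the secret digit of the node of depth $t$ on her path. If $q\in C(t,A)$ and $i$ is under $A$, let $y^q(i)$ be the digit that $y^q$ gives to this node. Put $B=D+1$ and
\[
s_t(i)=\sum_{j=t}^{H}x_j(i)B^j\qquad(1\le t\le H+1).
\]

\paragraph{Ballots.}
Each voter $i$ gives each public project an integer \emph{level}. Her \emph{base level} is $s_1(i)$. She gives every target the level $s_1(i)+1$. Consider a decoy $q\in C(t,A)$. If $i$ is not under $A$, she gives $q$ the base level. If she is under $A$, she gives $q$ the larger of the base level and the \emph{raw level}
\[
\rho_i(q)=s_{t+1}(i)+(y^q(i)+1)B^t .
\]
Fix any integers
\begin{equation}\label{eq:coins}
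Z\ge N_H\qquad\text{and}\qquad K\ge Z^{B^{H+1}}.
\end{equation}
Each voter has $K$ coins. She gives $Z^\lambda$ coins to a project of level $\lambda$, and the rest to her private project. Every level and every raw level is a number with $H+1$ digits in base $B$. So the public projects take at most $N_HZ^{B^{H+1}-1}\le K$ coins, and the ballots are valid. We call the resulting random scenario $E$.

\medskip

The \emph{trace} of a decoy $q\in C(t,A)$ is the set of those children of nodes in $A$ whose digit in $y^q$ is at least their secret digit. The trace of a target is the set of all roots. A project of stage $t$ is \emph{regular} if its trace belongs to $\calA_t$. Targets are always regular.

\begin{lemma}\label{lem:levels}
For every voter $i$ the following hold.
\begin{enumerate}
\item For $1\le t\le H$, her base level and her levels for all projects of stages below $t$ are smaller than $s_t(i)+B^t$.
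\item She places a public project above her base level if and only if she is under its trace.
\end{enumerate}
\end{lemma}
\begin{proof}
Each level in part~1 has the form $s_t(i)+\sum_{j<t}a_jB^j$ with $0\le a_j\le B-1$. This proves part~1. Part~2 is clear for targets, and for decoys whose raw level is not defined for $i$. For any other decoy $q$, of stage $t$, we have
\[
\rho_i(q)=s_t(i)+(y^q(i)+1-x_t(i))B^t
\qquad\text{and}\qquad
s_t(i)\le s_1(i)<s_t(i)+B^t .
\]
Hence $\rho_i(q)>s_1(i)$ if and only if $y^q(i)\ge x_t(i)$.
\end{proof}

\subsection{Hiding a Project in a Cluster}

Let $\calR$ be a rule that is support monotone on $K$-coin ballots. The next lemma is the only place where we use monotonicity in this section.

\begin{lemma}\label{lem:hide}
Let $1\le t\le H$ and let $p$ be a project of stage $t-1$. The probability that $p$ is regular and belongs to $\calR(E)$ is at most $k/(QN_{t-1}+1)$.
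\end{lemma}
\begin{proof}
Fix $A\in\calA_{t-1}$ and condition on the event that the trace of $p$ is $A$. If $t=1$, this event is certain. Otherwise it depends only on $y^p$ and on the secret labels of nodes of depth $t-2$. We define a scenario $E^*$ from $E$. Voters not under $A$ keep their ballots. Each voter $i$ under $A$ changes her ballot as follows:
\begin{itemize}
\item she gives $p$ the level $\lambda_i=s_t(i)+B^t=s_{t+1}(i)+(x_t(i)+1)B^t$;
\item she gives each decoy $q$ of stage at least $t$ its raw level $\rho_i(q)$, if this is defined;
\item she gives no coins to the other public projects;
\item she gives the remaining coins to her private project.
\end{itemize}
The new levels are again smaller than $B^{H+1}$, so these are valid $K$-coin ballots.

\textbf{Each change moves support to $p$.} By Lemma~\ref{lem:levels}, the level of $p$ strictly increases. No other public project gains coins. It remains to check the private project. A public project whose entry changes either has stage below $t$ or was at the base level in $E$. In both cases its level in $E$ was at most $\lambda_i-1$. So these projects, including $p$, together held at most $N_HZ^{\lambda_i-1}\le Z^{\lambda_i}$ coins, which is what $p$ alone holds now. Hence the public projects hold at least as many coins as before, and the private project does not gain.

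Applying support monotonicity one voter at a time, we see that for every realization of the construction, $p$ is at least as likely to be funded in $E^*$ as in $E$.

\textbf{In $E^*$, the project $p$ is indistinguishable from the members of $C(t,A)$.} Let $C=C(t,A)\cup\{p\}$. Attach to each $q\in C(t,A)$ the labeling $\hat y^q=y^q$, and attach to $p$ the restriction $\hat y^p$ of $x$ to $A$. Condition further on the secret labels of all nodes outside $A$, on the labelings $y^q$ of all decoys outside $C(t,A)$, and on the names of all projects outside $C$. The nodes of $A$ have depth $t-1$, so nothing that we have conditioned on involves the labelings $\hat y^q$ for $q\in C$. These labelings are therefore still independent and identically distributed. The remaining names are assigned to $C$ uniformly at random, independently of them.

Let $\psi$ be the map that sends each of these names to the labeling attached to its bearer. We claim that $\psi$ determines $E^*$.
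\begin{itemize}
\item A voter not under $A$ gives the base level to every member of $C$; for $p$ this is part~2 of Lemma~\ref{lem:levels}. None of her secret digits comes from a label of a node in $A$. So her ballot is fixed by the conditioning.
\item A voter $i$ under $A$ gives each $q\in C$, including $p$, the level $s_{t+1}(i)+(\hat y^q(i)+1)B^t$. Her other public entries are zeros or raw levels. They depend only on $x_{t+1}(i),\dots,x_H(i)$ and on labelings that we have fixed. Her private entry is determined by the public ones.
\end{itemize}
Since the labelings are independent and identically distributed, the name of $p$, given $\psi$, is uniform among the $|C|$ names. At most $k$ of these names are funded. So $p$ is funded in $E^*$ with probability at most $k/|C|=k/(QN_{t-1}+1)$. Averaging over everything that we conditioned on completes the proof.
\end{proof}

\begin{lemma}\label{lem:bad}
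Suppose that all decoys are regular with probability at least $1-\eta$, and that each set in $\calA_H$ has at most $\sigma$ nodes, where $\sigma\ge1$. Then for some realization of $E$, with probability at least $1-\eta-kH/Q$ the outcome $W$ of $\calR$ has the following property: at least $n-k\sigma$ voters $i$ satisfy
\[
v_i(W)\le (k/Z)\,v_i(p)\quad\text{for every target } p .
\]
\end{lemma}
\begin{proof}
Stage $t-1$ has at most $N_{t-1}$ projects. By Lemma~\ref{lem:hide}, the probability that a regular project of this stage is funded is less than $k/Q$. So with probability at least $1-\eta-kH/Q$, over both $E$ and the rule, every funded project is private or is a regular decoy of stage $H$. We fix a realization of $E$ for which the conditional probability is at least as large.

For such an outcome, remove the owners of the funded private projects and the voters in the traces of the funded decoys. At most $k\sigma$ voters are removed. By Lemma~\ref{lem:levels}, each remaining voter $i$ gives at most $Z^{s_1(i)}$ coins to each funded project. She gives $Z^{s_1(i)+1}$ coins to each target.
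\end{proof}

\section{Impossibility Results}\label{sec:results}

We now apply the construction with two choices of parameters. Table~\ref{table:summary} summarizes the resulting bounds. The lower bound in its last row is proved in Section~\ref{sec:ranked}, and the upper bound in that row is attained by funding all projects of cost at most $L/m$.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
Parameter & Lower bound & Upper bound\\
\midrule
unit costs, budget $k$ & $k$ & $k$\\
$n$ voters & $\lfloor n^2/4\rfloor/n$ & $(n+1)/2$\\
$K$ coins & $\Omega((\log K)^{1/19})$ & $O(\log K)$\\
$m$ projects (deterministic rules) & $\exp(\Omega(\sqrt{\log m}))$ & $m$\\
\bottomrule
\end{tabular}
\caption{Bounds on the least $\beta$ for which a support monotone rule satisfies the $(\alpha,\beta)$-core, for fixed $\alpha>1$. Without monotonicity, $\beta=6.24$ suffices in every row~\cite{songnguyen}.}
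\label{table:summary}
\end{table}

\subsection{No Rule Improves on Dictators}

\begin{theorem}\label{thm:main}
Let $n>k\ge1$ and $r\ge1$ be integers, and let $\Gamma\ge1$ and $\varepsilon\in(0,1)$. For every support monotone rule there are a scenario with $n$ voters, unit costs, and budget $k$, and a set $T$ of $r$ projects, such that:
\begin{enumerate}
\item each voter gives the same positive support to all projects in $T$; and
\item with probability at least $1-\varepsilon$, the outcome $W$ is such that at least $n-k$ voters $i$ have $v_i(p)>\Gamma\, v_i(W)$ for every $p\in T$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take one binary tree of depth $H=\lceil\log_2n\rceil$, and let the voters be any $n$ of its leaves. Let $\calA_t$ consist of all singletons of depth $t$, and let $Q=\lceil2kH/\varepsilon\rceil$. By~\eqref{eq:count}, this determines $N_H$. Put $D=\lceil2N_H/\varepsilon\rceil$, and let $\mu$ be uniform on the pairs $(j,D-1-j)$ for $0\le j<D$.

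Consider a decoy in a cluster $C(t,\{\nu\})$. If its label at $\nu$ differs from the secret label, then its digit is larger than the secret digit at one child of $\nu$ and smaller at the other. Its trace is then a singleton. So each decoy is irregular with probability $1/D$, and all decoys are regular with probability at least $1-\varepsilon/2$.

Choose $Z>\Gamma k$ and $K$ satisfying~\eqref{eq:coins}, and let $T$ be the set of targets. The claim follows from Lemma~\ref{lem:bad} with $\sigma=1$.
\end{proof}

The number $n-k$ cannot be increased, as funding the favorite projects of $k$ fixed voters is support monotone by Lemma~\ref{lem:opt}.

\begin{corollary}\label{cor:core}
Let $\alpha,\beta\ge1$.
\begin{enumerate}
\item For every $d\ge0$, no support monotone rule satisfies the $(\alpha,\beta)$-core up to $d$ own projects, even for unit costs.
\item For unit costs and a fixed budget $k$, some support monotone rule satisfies the $(\alpha,\beta)$-core if and only if $\beta\ge k$.
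\item For a fixed number $n\ge2$ of voters, some support monotone rule satisfies the $(\alpha,\beta)$-core if $\beta\ge(n+1)/2$, and none does if $\beta\le\lfloor n^2/4\rfloor/n$.
\end{enumerate}
\end{corollary}
\begin{proof}
\textbf{Part 1}: Apply Theorem~\ref{thm:main} with $r=\lceil\alpha(d+1)\rceil$, $k=\lceil2\beta r\rceil$, $n=2k$, and $\Gamma=1$. The $n-k$ voters have a share of $k/2\ge\beta c(T)$. For each of them, for $p\in T$, and for $X\subseteq T$ with $|X|\le d$,
\begin{equation}\label{eq:block}
\alpha\,v_i(W\cup X)<\alpha(d+1)\,v_i(p)\le v_i(T).
\end{equation}

\textbf{Parts 2 and 3}: With $r=1$ and $\Gamma=\alpha$, Theorem~\ref{thm:main} gives a blocking group whenever $\beta\le k(n-k)/n$. For part~2 let $n$ grow, and for part~3 take $k=\lfloor n/2\rfloor$. Conversely, if costs are one and $\beta\ge k$, then only the whole electorate can block, and only with a single project. So it suffices to fund the favorite project of voter~$1$. The positive claim in part~3 is in Proposition~\ref{prop:upper}.
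\end{proof}

\subsection{A Limited Number of Coins}

The proof of Theorem~\ref{thm:main} uses very many coins, because the digits must almost never tie. To save coins we use digits of constant size and tolerate ties. Traces are then large sets of nodes, and we need a cluster for each possible trace. The argument works because an unusually large trace is unlikely enough to allow a union bound over all the decoys.

\begin{theorem}\label{thm:coins}
Fix $\alpha\ge1$ and $d\ge0$. If a rule on $K$-coin ballots is support monotone and satisfies the $(\alpha,\beta)$-core up to $d$ own projects, then $\beta=\Omega((\log K)^{1/19})$. This holds even for unit costs and for randomized rules.
\end{theorem}
\begin{proof}
Logarithms without a base are binary. Let $r=\lceil\alpha(d+1)\rceil$ and $k\ge r$. Put
\[
H=\lceil\log_{4/3}(2k)\rceil,\qquad Q=4kH,\qquad g=\lceil\log(r(2Q)^H)\rceil,\qquad\sigma_t=3^tg .
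\]
The forest has $g$ trees with $b=4$, and all $n=4^Hg$ leaves are voters. Let $D=64$, and let $\mu$ be the distribution of $(j,63-j,j',63-j')$, where $j$ and $j'$ are independent and uniform in $\{0,\dots,63\}$. For $t\ge1$, a set belongs to $\calA_t$ if it has at most $\sigma_t$ nodes and, for some $A\in\calA_{t-1}$, consists of children of nodes in $A$.

\textbf{The number of projects.} We have $|\calA_t|\le2^{4\sigma_{t-1}}|\calA_{t-1}|$ and $\sum_{j<t}\sigma_j=(\sigma_t-g)/2$. Hence $\log|\calA_t|\le2\sigma_t$. By~\eqref{eq:count}, $N_t\le2Q|\calA_{t-1}|N_{t-1}$, and so
\[
\log N_t\le\log\big(r(2Q)^t\big)+2\sum_{j<t}\sigma_j\le g+(\sigma_t-g)=\sigma_t .
\]

\textbf{Regularity.} Consider a decoy in $C(t,A)$ and write $a=\sigma_{t-1}$. The children of the nodes in $A$ form at most $2a$ pairs with complementary digits. The trace contains exactly one node of each pair, unless the digits of the decoy tie with the secret digits on that pair, in which case it contains both. Ties occur independently, each with probability $1/64$. The decoy is irregular only if its trace has more than $3a$ nodes, which requires more than $a$ ties. This has probability at most
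\[
\binom{2a}{a}64^{-a}\le2^{-4a}.
\]
Stage $t$ has at most $2^{\sigma_t}=2^{3a}$ decoys, and $a\ge g$. So some decoy is irregular with probability at most $H2^{-g}\le H/(2Q)\le1/8$.

\textbf{The blocking group.} Take $Z=2^{\sigma_H}$. Then $Z\ge N_H$ and $Z>k$. Also, $k\sigma_H=kn(3/4)^H\le n/2$ and $kH/Q=1/4$. Suppose that $K$ satisfies~\eqref{eq:coins}. By Lemma~\ref{lem:bad} there is a scenario in which, with probability at least $5/8$, half of the voters prefer each target to the whole outcome. By~\eqref{eq:block}, they block if $\beta r\le k/2$. Hence $\beta>k/(2r)$.

\textbf{The number of coins.} Condition~\eqref{eq:coins} reads
\[
\log K\ge\sigma_H\,65^{H+1}=65\,g\cdot195^H .
\]
We have $\log_{4/3}195<18.4$, and $g=O(\log^2(2k))$ because $r\le k$. So the right-hand side is at most $C_0k^{19}$ for an absolute constant $C_0$. For large $K$ we can therefore take $k=\lfloor((\log K)/C_0)^{1/19}\rfloor$.
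\end{proof}

We have not optimized the exponent. Together with Proposition~\ref{prop:upper}, the theorem shows that for every fixed $\alpha>1$ the best $\beta$ is $(\log K)^{\Theta(1)}$. In this sense, finer ballots force weaker proportionality on every monotone rule.

\section{Ranked Ballots and Later-No-Harm}\label{sec:ranked}

The rules of~\cite{ssst} descend from STV, and our argument has a counterpart for the ranked ballots that STV uses. In this section rules are deterministic. A \emph{ranked rule} takes $n$ complete strict rankings of $m$ candidates and elects at most $k$ candidates.

\begin{definition}[Later-no-harm and later-no-help]
A ranked rule satisfies \emph{later-no-harm and later-no-help} if a voter cannot change whether a candidate $p$ is elected by reordering the candidates that she ranks below $p$.
\end{definition}

Standard STV, with fractional transfers and a fixed tie-breaking order, has this property. Indeed, a ballot does not count for any candidate below $p$ until $p$ has been elected or eliminated. The next theorem does not assume monotonicity.

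\begin{theorem}\label{thm:ranked}
Let $n>k\ge1$ and $m\ge(4nk)^{\lceil\log_2n\rceil}$. For every ranked rule that satisfies later-no-harm and later-no-help, there are a profile and an unelected candidate whom at least $n-k$ voters rank above all elected candidates.
\end{theorem}
\begin{proof}
Let $H=\lceil\log_2n\rceil$ and $M=2nk$. Place the voters at distinct leaves of a binary tree of depth $H$. Each node $\nu$ receives an ordered list $Y_\nu$ of candidates. The list of the root has length one. Each internal node $\nu$, of depth $t$, draws $x_\nu$ uniformly and independently from $\{1,\dots,M\}$. The lists of its left and right children have lengths $(x_\nu-1)M^t$ and $(M-x_\nu)M^t$. Thus a list at depth $t$ has length at most $M^t$. We fill all the lists with distinct candidates chosen uniformly at random. There are enough candidates for this, and for the padding used below, since $1+\sum_{t<H}2^tM^{t+1}\le(2M)^H\le m$.

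Each voter ranks first the list of her leaf, then the list of its parent, and so on up to the root. She ranks the remaining candidates last, in alphabetical order.

Fix an internal node $\nu$ of depth $t$, with left child $\nu'$ and right child $\nu''$, and write $x=x_\nu$. We claim that $Y_\nu$ contains an elected candidate with probability at most $k/M$. Condition on the numbers drawn at all other nodes, and on the contents of all lists except $Y_\nu$, $Y_{\nu'}$, and $Y_{\nu''}$. Pad $Y_\nu$ at its end with random unused candidates, to obtain a block $U_x$ of length $M^t$. Cut the lists of the children into blocks of the same length, numbered so that
\[
Y_{\nu'}=U_1U_2\cdots U_{x-1}\qquad\text{and}\qquad Y_{\nu''}=U_MU_{M-1}\cdots U_{x+1}.
\]
For each value of $x$, the concatenation $U_1\cdots U_M$ is a uniformly random sequence of $M^{t+1}$ distinct candidates from outside the fixed lists. So the blocks are independent of $x$.

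Now define a second profile. Voters under $\nu'$ replace the segment $Y_{\nu'}Y_\nu$ with $U_1\cdots U_M$. Voters under $\nu''$ replace $Y_{\nu''}Y_\nu$ with $U_M\cdots U_1$. The added candidates are taken out of the alphabetical tails, and all other voters keep their rankings. This profile depends on the blocks, but not on $x$. At most $k$ blocks contain a candidate elected in it, so $U_x$ does with probability at most $k/M$. For each $p\in Y_\nu$, the two profiles agree on every ballot down to and including $p$. Hence $p$ is elected in one if and only if it is elected in the other. This proves the claim.

There are fewer than $2n$ internal nodes. So in some realization no list of an internal node contains an elected candidate. In this profile, the candidate at the root is not elected, and each elected candidate is ranked above it by at most one voter.
\end{proof}

Again, electing the first choices of $k$ fixed voters shows that $n-k$ is tight. In particular, for no $k$ does such a rule always elect a Condorcet winning set, although one of size at most six always exists~\cite{six}.

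Support monotonicity forces later-no-harm and later-no-help on a suitable family of cumulative ballots. This gives a version of Theorem~\ref{thm:main} with only quasi-polynomially many projects.

\begin{proposition}\label{prop:ramsey}
For deterministic rules and $r=1$, the scenario in Theorem~\ref{thm:main} can be chosen to have any number $m\ge(4nk)^{\lceil\log_2n\rceil}$ of projects. Consequently, if a deterministic support monotone rule satisfies the $(\alpha,\beta)$-core on all scenarios with $m$ projects, then $\beta\ge\exp(\Omega(\sqrt{\log m}))$.
\end{proposition}
\begin{proof}
Choose $\gamma>0$ with $\Gamma\gamma<1-\gamma$, and let $G=\{\gamma,\gamma^2,\dots,\gamma^N\}$ for a large $N$. A ranking $p_1\succ\dots\succ p_m$ and a subset $\{z_2>\dots>z_m\}$ of $G$ define the cumulative ballot $v(p_j)=z_j-z_{j+1}$, where $z_1=1$ and $z_{m+1}=0$. So, once we fix an $(m-1)$-element subset of $G$ for each voter, the given rule induces a ranked rule. We regard this ranked rule as the color of the $n$-tuple of subsets. The number of colors does not depend on $N$.

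The product Ramsey theorem~\cite{grs} says that, for any such coloring and $N$ large enough, there are sets $G_1,\dots,G_n\subseteq G$ of size $2m$ such that all tuples whose $i$-th member is contained in $G_i$ for every $i$ have the same color. Let $f$ be this color.

We show that $f$ satisfies later-no-harm and later-no-help. Suppose that $f$ elects $p$, that voter $i$ ranks $p$ in position $j<m$, and that she reorders the candidates below it. Represent her old ranking with the $m-1$ largest elements $z_2>\dots>z_m$ of $G_i$. For her new ranking keep $z_2,\dots,z_j$, and use elements of $G_i$ smaller than $z_m$ for the rest. The projects above $p$ keep their support. Each project below $p$ had support at least $(1-\gamma)z_m$, and now has at most $\gamma z_m<(1-\gamma)z_m$. So the voter has moved support to $p$, and $f$ still elects $p$. Exchanging the two rankings gives the converse.

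Apply Theorem~\ref{thm:ranked} to $f$. If a voter ranks $p$ in position $j$ and above all of $W$, then $v(W)\le z_{j+1}\le\gamma z_j$ and $v(p)\ge(1-\gamma)z_j>\Gamma v(W)$. This proves the first claim. For the second, take $\Gamma=\alpha$ and $n=2k$. Then $\exp(O(\log^2k))$ projects suffice to force $\beta>k/2$.
\end{proof}

\section{Conclusion}

We studied how well a support monotone rule for cumulative votes can approximate the core. Our findings are the following:
\begin{itemize}
\item No constant approximation is possible, even with randomization and up to a fixed number of the group's own projects. For unit costs, no monotone rule has a better worst-case approximation factor than a dictator.
\item With $K$ coins per voter and a fixed utility factor $\alpha>1$, the best approximation is polylogarithmic in $K$.
\item For ranked ballots, later-no-harm and later-no-help alone force the same worst case on deterministic rules.
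\end{itemize}
These are worst-case statements about elections with many projects and widely varying amounts of support. They leave several questions for future research.

\paragraph{The number of coins}
Is the $O(\log K)$ bound of Logarithmic Welfare optimal? It would also be useful to know the best guarantees for the small values of $K$ used in practice.

\paragraph{Cohesive groups}
The Quantiles rule gives a cohesive group roughly the square of its proportional share. Can a deterministic support monotone rule give it a constant fraction of that share?

\paragraph{Slack of an arbitrary project}
Can the factor $O(\log m)$ in Remark~\ref{rem:arbitrary} be replaced with a constant by a deterministic support monotone rule?

\end{document}
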